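# Private Safety Constraints in Multi-Agent Reinforcement Learning: At Most One Cluster Can Beat Random Play

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies feasibility in networked multi-agent constrained Markov decision processes, where each of $n$ agents has $A$ actions and a private safety constraint on the joint policy. We suppose that every agent can protect itself: whatever policies the others use, it has a response that keeps it almost perfectly safe. A joint policy that protects everyone then exists, and we ask how much of this protection the agents can obtain by communicating. Split the agents into a fixed number of equal clusters, and let each cluster know the constraints of its members exactly. With one state and no communication, any one cluster can be protected while all other agents get safety about $1/A$ by acting at random. We prove that raising the average safety of *any two* clusters to $1/A+\delta$ takes $2^{\Omega(n)}$ bits. For discounted problems, we determine the exact safety threshold above which the cost becomes exponential. It tends to $(1-\gamma)/(A-\gamma)$ as self-protection becomes perfect. Our construction also extends the exponential communication lower bound for $\epsilon$-Nash equilibria from a small unspecified constant to the optimal range $\epsilon<1-1/A$.

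## Introduction

Agents that share an environment can endanger one another. A vehicle's collision risk, for example, depends on how all vehicles move, although only that vehicle may know which situations are dangerous for it. Safe multi-agent reinforcement learning (MARL) must therefore satisfy constraints that are both coupled and private.

### Background of Decentralized Safe RL

Lu et al. (2021) model this setting as a networked multi-agent constrained Markov decision process (M-CMDP). Their algorithm, *Safe Dec-PG*, keeps each constraint and its multiplier with the agent that owns it. Assuming Slater's condition and a bounded dual domain, they give a polynomial rate of convergence to stationary points of the Lagrangian.

A stationary point need not be safe, since the dual residual also vanishes when a constraint is violated and its multiplier sits at the upper bound. Some assumption beyond Slater's condition is needed, because a single safe joint action could be hidden among exponentially many.

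As each constraint has an owner, there is a natural candidate: *every agent can satisfy its own constraint, by itself, against any policies of the others.* An unsafe agent then always has a remedy that needs nobody's help. We ask whether such a team can find a safe joint policy without exchanging exponentially many bits.

### Related Work

Primal-dual methods for decentralized safe MARL were developed further by Ying et al. (2023) and Hassan et al. (2023). Constrained RL with one agent has no duality gap (Paternain et al. 2019), whereas independent policies can create one (Chen, Zhou, and Huang 2024).

Our assumption is a quantitative form of the strong Slater condition of Altman and Shwartz (2000). Our goal resembles a satisfaction equilibrium (Perlaza et al. 2012), and it asks for no more than individual rationality. Borgs et al. (2010) show that minmax values are hard to compute. Here a common lower bound on these values is given in advance.

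The closest lower bounds concern Nash equilibria, which demand more than feasibility does. Hart and Mansour (2010) proved exponential communication bounds for exact equilibria. For a small constant $\epsilon$, Rubinstein (2016) proved that $\epsilon$-Nash equilibria need $2^{\Omega(n)}$ queries, and Babichenko and Rubinstein (2017) proved that they need $2^{\Omega(n)}$ bits. For large $\epsilon$, the results we know are conditional bounds on running time (Deligkas et al. 2023; Deng et al. 2026). Those do not limit communication between agents with unbounded computing power.

| Result | Task | Lower bound | Range |
|---|---|---|---|
| Rubinstein (2016) | $\epsilon$-Nash | $2^{\Omega(n)}$ queries | small $\epsilon$ |
| Babichenko and Rubinstein (2017) | $\epsilon$-Nash | $2^{\Omega(n)}$ bits | small $\epsilon$ |
| Deligkas et al. (2023) | $\epsilon$-Nash, graphical games | PPAD-hard | $\epsilon<1/2$ |
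| Deng et al. (2026) | $\epsilon$-Nash, constantly many players | quasipolynomial time, conditional | $\epsilon<1$ |
| **This work** | safety $1-\epsilon$, hence $\epsilon$-Nash | $2^{\Omega(n)}$ bits | $\epsilon<1-1/A$ (optimal) |

Table 1: Lower bounds for multi-agent problems with payoffs in $[0,1]$.

### Main Contributions

- **(One cluster only)** In one-state problems, one cluster can be protected for free, but giving two clusters any constant advantage over random play takes exponential communication (Theorem 1).
- **(Sharp threshold)** For every discount factor and every level of self-protection below one, we identify the largest safety requirement that can be met at subexponential cost (Theorem 2).
- **(Equilibria)** We obtain the exact communication thresholds for maximum regret and for average regret in many-player games (Corollary 1).

The lower bounds are unconditional. Their only complexity-theoretic ingredient is a theorem of Babichenko and Rubinstein (2017), stated as Fact 1. All proofs are in the supplemental material.

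## Safe MARL with Self-Protecting Agents

### The M-CMDP Model

There are $n$ agents, a finite state space, an initial state $\boldsymbol s^0$, a transition kernel, and a discount factor $\gamma\in(0,1)$. Every agent observes the state and has action set $[A]$. Agent $i$ has one safety function $C_i(\boldsymbol s,\boldsymbol a)\in[0,1]$ of the state and the joint action. A joint policy $\pi=\prod_i\pi_i$ is a product of stationary policies, and the *safety* of agent $i$ is

$$J_i(\pi)\triangleq(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tC_i(\boldsymbol s^t,\boldsymbol a^t)\,\Big|\,\boldsymbol s^0,\pi\Big]\in[0,1].\tag{1}$$

The constraints are $J_i(\pi)\ge c$ for all $i$. Up to normalization, this is the model of Lu et al. (2021) with one constraint per agent. Since we study feasibility, we set the objective rewards to zero.

**Definition 1.** *An M-CMDP is self-protecting at level $v$ if, for every $i$ and all stationary policies $(\pi_j)_{j\ne i}$, some stationary $\pi_i$ gives $J_i(\pi)\ge v$.*

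### Protocols with Private Constraints

Partition the agents into $K$ clusters $\mathcal N_1,\dots,\mathcal N_K$ of size $N=n/K$. Let $\bar J_p$ be the average of $J_i$ over $\mathcal N_p$.

**Definition 2.** *In a protocol, each cluster knows the entire function $C_i$ of each of its members. The clusters have unlimited computing power, shared randomness, and a public blackboard. They may call a simulator at any $(\boldsymbol s,\boldsymbol a)$ to obtain a next state and all values $C_i(\boldsymbol s,\boldsymbol a)$. At the end, each cluster chooses the policies of its members. The cost is the number of bits written plus the number of simulator calls.*

A blackboard can simulate any communication graph. Lower bounds for protocols therefore apply to all decentralized learning algorithms with finite-precision messages.

### Main Challenges of Proving a Sharp Bound

Known communication lower bounds make some agents reveal private data through their actions. Three difficulties arise when safety is only slightly above $1/A$.

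- A cluster can mix its true report with several false ones, so majority decoding fails.
- Self-protection requires that an agent's safe action be predictable from the others' policies. Our rule for choosing it must therefore be continuous, and cannot simply select one candidate report.
- Tolerating more candidates requires more amplification, which requires longer reports. The number of candidates must not grow with the length of the report.

We address them by encoding safe actions with *nonnegative* vectors. The responses to all candidate reports can then be merged without cancellation.

## Construction of the Hard M-CMDP

Fix $A,K\ge2$ and $\eta\in(0,1/A]$. Throughout the construction, all constants depend only on $A,K,\eta$. This includes Lipschitz constants and those hidden in $O(\cdot)$ and $\Omega(\cdot)$. A vector is *sparse* if it has $O(1)$ nonzero entries. Norms are Euclidean, $\operatorname{unit}(\mathbf w)=\mathbf w/\|\mathbf w\|$, and $\operatorname{clip}$ is projection onto $[0,1]$.

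For a finite set $\mathcal T$, let $\mathbb B(\mathcal T)$ be the set of nonnegative vectors in $\mathbb R^{\mathcal T}$ of norm at most one. Let $\mathbb S_M(\mathcal T)$ be the set of unit vectors in $\mathbb B(\mathcal T)$ with at most $M$ nonzero entries.

For $\mathbf y\in\mathbb B(\mathcal T_1\times\dots\times\mathcal T_m)$, define the *marginal* $\mathbf y^{[r]}\in\mathbb B(\mathcal T_r)$ as follows: its entry at $z$ is the norm of the slice of $\mathbf y$ whose $r$th index is $z$. Taking a marginal is 1-Lipschitz. By Cauchy–Schwarz, nonnegative unit vectors $\mathbf u^1,\dots,\mathbf u^m$ satisfy

$$\langle\mathbf u^1\otimes\dots\otimes\mathbf u^m,\mathbf y\rangle\le\langle\mathbf u^r,\mathbf y^{[r]}\rangle\quad\text{for every }r.\tag{2}$$

Each cluster will have a public *summary* $\mathbf y$ of its actions and a private *direction* $\mathbf u$ that determines which actions are safe. The cluster can beat random play only if $\langle\mathbf u,\mathbf y\rangle$ is bounded away from zero. We arrange that when two clusters do so, their summaries solve a hard communication problem.

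### Hidden Paths

**Fact 1** (Babichenko and Rubinstein 2017, the simulated end-of-any-line problem; Sections 2.1 and 4.3 of the arXiv version). *For every large $k$ there is a bounded-degree graph on a set $\mathcal V$ of $2^{O(k)}$ vertices, with a distinguished vertex $o$, and a two-party problem of the following form.*

*Alice holds an input $\alpha$. Bob's input $\beta$ consists of an $O(k)$-bit string for each vertex. A valid pair $(\alpha,\beta)$ describes vertex-disjoint directed paths in the graph, one of which starts at $o$. Whether a vertex or an edge lies on a path is determined by $\alpha$ and Bob's strings at that vertex or at the ends of that edge.*

*Call a vertex an exit if it ends a path, or if it starts a path and differs from $o$. A randomized protocol that finds an exit with probability at least $2/3$ on every valid pair must exchange $2^{\Omega(k)}$ bits.*

The *view* of a vertex $z$ is the part of its path within three steps of $z$, and is empty if $z$ is on no path. Let $\beta_z$ collect Bob's strings within graph distance three of $z$. Then $\beta_z$ has $O(k)$ bits, and $(\alpha,\beta_z)$ determines the view of $z$. Call $z$ *terminal* if it is within two steps of an exit along its path. That exit can be read from the view.

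### Avoiding a Summary

Fix a valid pair. To each path $(z_0,\dots,z_\ell)$ associate the curve

$$\Gamma(j+\zeta)=\cos(\pi\zeta/2)\,\mathbf e_{z_j}+\sin(\pi\zeta/2)\,\mathbf e_{z_{j+1}},\qquad 0\le j<\ell,\quad\zeta\in[0,1],$$

with $\Gamma(\tau)=\mathbf e_{z_0}$ for $\tau\le0$ and $\Gamma(\tau)=\mathbf e_{z_\ell}$ for $\tau\ge\ell$. Let $\mathcal C$ be the union of these curves, and put $h=1/100$.

For $\mathbf y\in\mathbb B(\mathcal V)$, let $d=\operatorname{dist}(\mathbf y,\mathcal C)$. If $d>4h$, set $\phi(\mathbf y)=\mathbf e_o$. Otherwise, as we verify in the proof of Lemma 1, $\operatorname{unit}((\mathbf y-4h\mathbf 1)_+)=\Gamma(\tau)$ for a unique path and a unique $\tau\in[0,\ell]$. In this case set

$$\phi(\mathbf y)=\operatorname{unit}\big(\lambda\,\Gamma(\tau+\sigma)+(1-\lambda)\mathbf e_o\big),\quad\lambda=\operatorname{clip}(3-d/h),\quad\sigma=2-4\operatorname{clip}(d/h-1).\tag{3}$$

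Points near a curve are sent forward, points slightly farther away are sent backward, and distant points are sent to $\mathbf e_o$. This layering is adapted from Hirsch, Papadimitriou, and Vavasis (1989) and Rubinstein (2016). Lipschitz maps with a dimension-free displacement go back to Benyamini and Sternfeld (1983).

**Lemma 1.** *The map $\phi:\mathbb B(\mathcal V)\to\mathbb S_3(\mathcal V)$ is Lipschitz. Given $\mathbf y$, its value is determined by the views of the vertices $z$ with $y_z\ge1/2$. If none of these is terminal, then $\langle\phi(\mathbf y),\mathbf y\rangle\le\rho\triangleq1-h^2/2$.*

We amplify this gap by tensoring. Let $\varepsilon=\eta^3/10$, let $D$ be the least integer with $\rho^D\le\varepsilon$, and put $\theta=\rho^D/2$. For $\mathbf y\in\mathbb B(\mathcal V^D)$, start from $\mathbf Y^0=\mathbf y$ and define, for $r=1,\dots,D$,

$$\mathbf w^r=(\mathbf Y^{r-1})^{[1]},\qquad\mathbf u^r=\phi\Big(\frac{\mathbf w^r}{\max\{\rho^{r-1},\|\mathbf w^r\|\}}\Big),\qquad\mathbf Y^r=\sum_zu^r_z\,\mathbf Y^{r-1}(z,\cdot).\tag{4}$$

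Set $\Phi_{\alpha\beta}(\mathbf y)=\mathbf u^1\otimes\dots\otimes\mathbf u^D$. Also define

$$m_z(\mathbf y)=\max_ry_z^{[r]},\qquad H(\mathbf y)=\{z:m_z(\mathbf y)\ge\theta\}.$$

Since $\sum_zm_z^2\le D$, the set $H(\mathbf y)$ has constant size. It does not depend on $(\alpha,\beta)$.

**Lemma 2.** *The map $\Phi_{\alpha\beta}:\mathbb B(\mathcal V^D)\to\mathbb S_{3^D}(\mathcal V^D)$ is Lipschitz. Its value at $\mathbf y$ depends on $\beta$ only through $(\beta_z)_{z\in H(\mathbf y)}$. If $H(\mathbf y)$ contains no terminal vertex, then $\langle\Phi_{\alpha\beta}(\mathbf y),\mathbf y\rangle\le\varepsilon$.*

### Splitting the Map Between Two Parties

Neither party can evaluate $\Phi_{\alpha\beta}$ alone. We let Bob's direction report the data that Alice lacks.

Let $\mathcal D$ be the set of tables that list at most $4D/\theta^2$ vertices, together with a possible value of $\beta_z$ for each. Thus $|\mathcal D|=2^{O(k)}$. With $\psi_z=\frac\pi2\operatorname{clip}(2m_z(\mathbf y)/\theta-1)$, define

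$$\mathsf{rep}_\beta(\mathbf y)=\sum_{Q}\Big(\prod_{z\in Q}\sin\psi_z\prod_{z\notin Q}\cos\psi_z\Big)\,\mathbf e_{(Q,(\beta_z)_{z\in Q})}\in\mathbb R^{\mathcal D},\tag{5}$$

where $Q$ ranges over the sets with $H(\mathbf y)\subseteq Q\subseteq\{z:m_z(\mathbf y)>\theta/2\}$. Every other set would have coefficient zero.

Given a summary $\mathbf y'\in\mathbb B(\mathcal D)$ of Bob's actions, Alice responds to all plausible reports at once:

$$\boldsymbol\chi=\max_{\beta':\,(\alpha,\beta')\text{ valid}}\operatorname{clip}\Big(\frac{2\langle\mathsf{rep}_{\beta'}(\mathbf y),\mathbf y'\rangle}{\eta}-1\Big)\operatorname{clip}\Big(2-\frac{\langle\Phi_{\alpha\beta'}(\mathbf y),\mathbf y\rangle}{\varepsilon}\Big)\,\Phi_{\alpha\beta'}(\mathbf y).\tag{6}$$

The maximum is taken entry by entry. Her direction is

$$\mathsf{ans}_\alpha(\mathbf y,\mathbf y')=\operatorname{unit}\big(\boldsymbol\chi+(1-\|\boldsymbol\chi\|)_+\,\mathbf e_{(o,\dots,o)}\big).\tag{7}$$

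**Lemma 3.** *The maps $\mathsf{rep}_\beta$ and $\mathsf{ans}_\alpha$ are Lipschitz, and their values are sparse nonnegative unit vectors. If $(\alpha,\beta)$ is valid and*

$$\langle\mathsf{ans}_\alpha(\mathbf y,\mathbf y'),\mathbf y\rangle\ge\eta,\qquad\langle\mathsf{rep}_\beta(\mathbf y),\mathbf y'\rangle\ge\eta,$$

*then $H(\mathbf y)$ contains a terminal vertex.*

Now give each pair of clusters $p<q$ its own valid pair, with $\alpha^{pq}$ held by $p$ and $\beta^{pq}$ held by $q$. For $p<q$, put $\mathcal T_{pq}=\mathcal V^D$ and $\mathcal T_{qp}=\mathcal D$. Let $\mathcal T_p=\prod_{q\ne p}\mathcal T_{pq}$.

Given summaries $\mathbf y^p\in\mathbb B(\mathcal T_p)$, with marginals $\mathbf y^{pq}\in\mathbb B(\mathcal T_{pq})$, define

$$\mathbf u^{pq}=\mathsf{ans}_{\alpha^{pq}}(\mathbf y^{pq},\mathbf y^{qp}),\quad\mathbf u^{qp}=\mathsf{rep}_{\beta^{pq}}(\mathbf y^{pq})\quad(p<q),\qquad\mathbf u^p=\bigotimes_{q\ne p}\mathbf u^{pq}.\tag{8}$$

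Then $|\mathcal T_p|=2^{O(k)}$ and $\mathbf u^p\in\mathbb S_M(\mathcal T_p)$ for a constant $M$. The direction $\mathbf u^p$ is Lipschitz in the summaries and uses only the inputs held by cluster $p$.

### From Joint Actions to Summaries

Let $G$ be the standard normal distribution function. For $a\in[A]$, define

$$F_a(w)=\Big(1-\eta^{-1}\operatorname{dist}\big(G(w),[\tfrac{a-1}A,\tfrac aA]\big)\Big)_+.$$

We have $\max_aF_a(w)=1$ for all $w$. For a standard normal $Z$, the mean $\mu_a\triangleq\mathbb EF_a(Z)$ is at most $1/A+\eta$.

Each agent $i\in\mathcal N_p$ is assigned a public vector $\mathbf g_i\in\mathbb R^{\mathcal T_p}$. Write

$$F_{ia}(\mathbf u)=F_a(\langle\mathbf g_i,\mathbf u\rangle),\qquad\mathbf f_i(\mathbf u)=(F_{ia}(\mathbf u)-\mu_a)_{a\in[A]}.$$

A *profile* $x$ assigns to each agent a row $x_i\in\mathbb R^A_{\ge0}$ with sum at most one. It is *pure* if every row is a basis vector or zero. Define

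$$\Psi_x^p(\mathbf u)=\frac1N\sum_{i\in\mathcal N_p}\langle x_i,\mathbf f_i(\mathbf u)\rangle,$$

$$\mathbf y^p(x)=\mathop{\arg\min}_{\mathbf y\in\mathbb B(\mathcal T_p)}\Big\{\max_{\mathbf u\in\mathbb S_M(\mathcal T_p)}\big[\Psi^p_x(\mathbf u)-2\langle\mathbf u,\mathbf y\rangle\big]+\eta\|\mathbf y\|^2\Big\}.\tag{9}$$

**Lemma 4.** *If $N/k$ exceeds a sufficiently large constant, the vectors $\mathbf g_i$ can be chosen so that every $F_{ia}$ is Lipschitz on $\mathbb S_M(\mathcal T_p)$ and, for all profiles $x,x'$ and all $\mathbf u\in\mathbb S_M(\mathcal T_p)$,*

$$\Psi^p_x(\mathbf u)\le2\langle\mathbf u,\mathbf y^p(x)\rangle+2\eta,\tag{10}$$

$$\eta\,\|\mathbf y^p(x)-\mathbf y^p(x')\|^2\le\max_{\mathbf u'\in\mathbb S_M(\mathcal T_p)}|\Psi^p_x(\mathbf u')-\Psi^p_{x'}(\mathbf u')|.\tag{11}$$

### The Safety Test

Take $k=\lfloor N/L\rfloor$ for a sufficiently large constant $L$, and fix vectors $\mathbf g_i$ as in Lemma 4.

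> **Algorithm 1: Safety test at a pure profile $x$**
>
> 1. Compute the public summaries $\mathbf y^1(x),\dots,\mathbf y^K(x)$ by (9).
> 2. Each cluster $p$ computes its direction $\mathbf u^p(x)$ by (8).
> 3. Agent $i\in\mathcal N_p$ *passes* if $x_i=\mathbf e_a$ for an action $a$ with $F_{ia}(\mathbf u^p(x))\ge1-\eta$.

Steps 1 and 2 make sense for every profile. We call $\Delta_p(x)\triangleq\Psi^p_x(\mathbf u^p(x))\in[-1,1]$ the *advantage* of cluster $p$. A pure profile is *revealing* if, for some $p<q$, the set $H(\mathbf y^{pq}(x))$ contains a terminal vertex of $(\alpha^{pq},\beta^{pq})$.

**Lemma 5.** *There is a constant $b_1>0$ such that the following hold for large $n$ and all valid inputs.*

*(a) If the other rows of a random pure profile are independent, agent $i$ has an action that passes with probability at least $1-2^{-b_1n}$.*

*(b) If a random pure profile $X$ has independent rows, then with probability at least $1-2^{-b_1n}$, we have $|\Delta_p(X)-\Delta_p(\mathbb EX)|\le2\eta$ for all $p$.*

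*(c) If a fraction $\nu$ of cluster $p$ has nonzero rows in a pure profile $x$, then the fraction of that cluster that passes is at most $\nu/A+\Delta_p(x)+2\eta$.*

*(d) If a pure profile is not revealing, at most one cluster has advantage $4\eta$ or more.*

**Lemma 6.** *There is a constant $b_2>0$ and, for large $n$, a distribution on valid inputs with the following property. Any protocol that writes at most $2^{b_2n}$ bits announces a revealing profile with probability at most $2^{-b_2n}$. Here the clusters know their own inputs, there is no simulator, and announced profiles count toward the bits written.*

## Performance Limits of Decentralized Safe RL

### What Self-Protection Guarantees

For $v\in(0,1]$, define

$$\omega_t(v)=\operatorname{clip}\Big(\frac{v-\gamma^{t+1}}{(1-\gamma)\gamma^t}\Big),\qquad\kappa(v)=(1-\gamma)\sum_{t\ge0}\gamma^tA^{-t-1}\omega_t(v).\tag{12}$$

The weights satisfy $(1-\gamma)\sum_t\gamma^t\omega_t(v)=v$. The function $\kappa$ is increasing, piecewise linear and 1-Lipschitz, with $\kappa(1)=(1-\gamma)/(A-\gamma)$.

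**Proposition 1.** *Suppose that the M-CMDP is self-protecting at level $v$.*

*(a) Some joint policy has $J_i\ge v$ for all $i$. In particular, Slater's condition holds for every $c<v$.*

*(b) An agent that acts uniformly at random has $J_i\ge\kappa(v)$.*

*(c) With one state, a protocol of cost zero gives $J_i\ge v$ to every agent of any one designated cluster, and $J_i\ge v/A$ to all other agents.*

### Communication Lower Bounds

Our first theorem shows that no second cluster can be helped beyond part (c).

**Theorem 1.** *Fix $A,K\ge2$ and $\delta>0$. There is $b>0$ such that the following holds for every sufficiently large multiple $n$ of $K$. There is a distribution on one-state M-CMDPs with $\{0,1\}$-valued safety functions, each self-protecting at level $1-2^{-bn}$, on which the output $\pi$ of every protocol of cost at most $2^{bn}$ satisfies*

$$\Pr\Big[\bar J_p(\pi)\ge\tfrac1A+\delta\ \text{ for at least two clusters }p\Big]\le2^{-bn}.\tag{13}$$

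When the state can change, the best possible guarantee is that of part (b).

**Theorem 2.** *Fix $A\ge2$, $\gamma,v\in(0,1)$ and $c>\kappa(v)$. There are $K$ and $b>0$ such that the following holds for every sufficiently large multiple $n$ of $K$. There is a distribution on M-CMDPs, each self-protecting at level $v$, on which the output $\pi$ of every protocol of cost at most $2^{bn}$ satisfies*

$$\Pr\Big[\frac1n\sum_iJ_i(\pi)\ge c\Big]\le2^{-bn}.\tag{14}$$

*The state consists of one bit per agent and a bounded counter.*

This gives a dichotomy. Requirements $c\le\kappa(v)$ are met without any learning. Requirements $\kappa(v)<c\le v$ are always feasible, but meeting them has exponential worst-case cost, even if only the team average must reach $c$.

In a one-state game with payoffs $C_i$, the *regret* of a player is its best-response payoff minus its actual payoff. An $\epsilon$-Nash equilibrium is a joint policy in which every regret is at most $\epsilon$.

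**Corollary 1.** *Consider $n$-player, $A$-action games with payoffs in $[0,1]$, whose payoff functions are divided equally among a fixed number $K\ge2$ of parties. Without communication, the parties can attain*

$$\text{maximum regret at most }1-\tfrac1A\qquad\text{and}\qquad\text{average regret at most }\big(1-\tfrac1A\big)\big(1-\tfrac1K\big).$$

*Improving either bound by a positive constant requires $2^{\Omega(n)}$ bits of randomized communication.*

*Remark 1.* Theorem 1 covers any implementation of Safe Dec-PG that uses subexponentially many bits and samples, whatever its stepsizes and dual bound. A polynomial rate to stationarity therefore cannot be converted into a safety guarantee by assuming Slater's condition, even in the strong form of Definition 1.

*Remark 2.* The exponent in Theorem 1 has the right order, since $nA^n$ bits disclose all the constraints. The difficulty comes from large teams. With two agents and one state, the minimax theorem gives each agent a policy with safety $v$ against every policy of the other, so no communication is needed.

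*Remark 3.* The bounds are worst-case and asymptotic. We have not optimized $b$, which is very small, and the hard constraints depend on the actions of all agents.

## Concluding Remarks

We have determined how much safety a large team with private constraints can secure at subexponential cost when every member can protect itself. With one state, one cluster can be protected, and in the worst case the rest do no better than random play. With discounting, the threshold for the team is $\kappa(v)$. Guarantees above these levels must use further structure, such as constraints with short descriptions or fallback policies that are safe against all behavior of the other agents.

## References

Altman, E.; and Shwartz, A. 2000. Constrained Markov games: Nash equilibria. In *Advances in Dynamic Games and Applications*. Birkhäuser.

Babichenko, Y.; and Rubinstein, A. 2017. Communication complexity of approximate Nash equilibria. In *Proc. of STOC*. arXiv:1608.06580.

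Benyamini, Y.; and Sternfeld, Y. 1983. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.* 88(3).

Borgs, C.; Chayes, J.; Immorlica, N.; Kalai, A. T.; Mirrokni, V.; and Papadimitriou, C. 2010. The myth of the folk theorem. *Games and Economic Behavior* 70(1).

Chen, Z.; Zhou, Y.; and Huang, H. 2024. On the hardness of constrained cooperative multi-agent reinforcement learning. In *Proc. of ICLR*.

Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2023. Tight inapproximability for graphical games. In *Proc. of AAAI*. arXiv:2209.15151.

Deng, X.; Li, N.; Wang, Z.; and Zhang, J. 2026. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608.

Fink, A. M. 1964. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ. Ser. A-I* 28(1).

Hart, S.; and Mansour, Y. 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69(1).

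Hassan, R.; Wadith, K. M. S.; Rashid, M. M.; and Khan, M. M. 2023. DePAint: A decentralized safe multi-agent reinforcement learning algorithm considering peak and average constraints. arXiv:2310.14348.

Hirsch, M. D.; Papadimitriou, C. H.; and Vavasis, S. A. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5(4).

Lu, S.; Zhang, K.; Chen, T.; Başar, T.; and Horesh, L. 2021. Decentralized policy gradient descent ascent for safe multi-agent reinforcement learning. In *Proc. of AAAI*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Paternain, S.; Chamon, L.; Calvo-Fullana, M.; and Ribeiro, A. 2019. Constrained reinforcement learning has zero duality gap. In *Proc. of NeurIPS*.

Perlaza, S. M.; Tembine, H.; Lasaulce, S.; and Debbah, M. 2012. Quality-of-service provisioning in decentralized networks: A satisfaction equilibrium approach. *IEEE J. Sel. Topics Signal Process.* 6(2).

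Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. In *Proc. of FOCS*. arXiv:1606.04550.

Ying, D.; Zhang, Y.; Ding, Y.; Koppel, A.; and Lavaei, J. 2023. Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities. arXiv:2305.17568.

## Supplemental Material

### Proof of Lemma 1

*The map is well defined.* Suppose that $d\le4h$, and let $\mathbf c\in\mathcal C$ be nearest to $\mathbf y$. Put $\mathbf w=(\mathbf y-4h\mathbf 1)_+$. Entries of $\mathbf y$ outside the support of $\mathbf c$ are at most $4h$, so $\mathbf w$ vanishes there. That support is one vertex or two consecutive vertices of a path. Hence

$$\|\mathbf w-\mathbf c\|\le4h+4\sqrt2h\le10h.$$

It follows that $\|\mathbf w\|\ge0.9$, that $\operatorname{unit}(\mathbf w)$ is a point $\Gamma(\tau)$ of $\mathcal C$, and that

$$\|\Gamma(\tau)-\mathbf y\|\le2\|\mathbf w-\mathbf c\|+d\le24h.\tag{15}$$

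*Lipschitz continuity.* Two points of $\mathcal C$ at distance less than $\sqrt2$ have overlapping supports, so they lie on the same arc or on adjacent arcs. Since $\sin(\pi\zeta/2)\ge\zeta$ on $[0,1]$, their parameters differ by at most twice their distance. Thus $\tau$ is locally Lipschitz on $\{d<4h\}$.

The quantities $d,\lambda,\sigma$ and the curve $\Gamma$ are Lipschitz, and the vector normalized in (3) has norm at least $1/2$. On $\{d>3h\}$, the map $\phi$ is constant. So $\phi$ is locally Lipschitz with an absolute constant on a convex domain, and is therefore Lipschitz.

*Dependence on views.* Any point of $\mathcal C$ within $4h$ of $\mathbf y$ has an entry of at least $1/\sqrt2$ at some vertex $z_j$, and then $y_{z_j}\ge1/2$. The stated views therefore determine all such points, and hence $d$ whenever $d\le4h$. Choose $z_j$ in this way for the nearest point $\mathbf c$. Then $|\tau-j|\le1$, so the view of $z_j$ determines $\Gamma(\tau+\sigma)$.

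*Displacement.* Suppose that $\|\phi(\mathbf y)-\mathbf y\|<h$. Then $d<3h$, since otherwise $\phi(\mathbf y)=\mathbf e_o\in\mathcal C$ would be at distance at least $3h$ from $\mathbf y$. By (15), $\phi(\mathbf y)$ is not orthogonal to $\Gamma(\tau)$. We show that $z_j$ is terminal.

- Suppose that $\phi(\mathbf y)\in\mathcal C$. Then $d<h$, so $\phi(\mathbf y)=\Gamma(\tau+2)$. This is orthogonal to $\Gamma(\tau)$ unless $\tau>\ell-2$. Hence $j\ge\ell-2$.
- Suppose that $\phi(\mathbf y)\notin\mathcal C$. Then $0<\lambda<1$, $\sigma=-2$ and $\Gamma(\tau-2)\ne\mathbf e_o$. If $\tau\ge2$, both $\Gamma(\tau-2)$ and $\mathbf e_o$ are orthogonal to $\Gamma(\tau)$, which is impossible. So $\tau<2$, which gives $z_0\ne o$ and $j\le2$.

If no vertex with $y_z\ge1/2$ is terminal, we conclude that

$$\langle\phi(\mathbf y),\mathbf y\rangle=\tfrac12\big(1+\|\mathbf y\|^2-\|\phi(\mathbf y)-\mathbf y\|^2\big)\le1-h^2/2.\qquad\square$$

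### Proof of Lemma 2

Every vector in (4) is nonnegative and has norm at most one. Each of the constantly many operations is Lipschitz on such vectors, so $\Phi_{\alpha\beta}$ is Lipschitz.

The tensor $\mathbf Y^{r-1}$ is the contraction of $\mathbf y$ with the unit vector $\mathbf u^1\otimes\dots\otimes\mathbf u^{r-1}$. Cauchy–Schwarz therefore gives $w^r_z\le y_z^{[r]}$. By Lemma 1, step $r$ uses only the views of vertices with $w_z^r\ge\rho^{r-1}/2$, and these lie in $H(\mathbf y)$. Induction on $r$ proves the claim about dependence on $\beta$.

Suppose that $H(\mathbf y)$ contains no terminal vertex. We show by induction that $\|\mathbf Y^r\|\le\rho^r$. This holds for $r=0$. If $\|\mathbf w^r\|=\|\mathbf Y^{r-1}\|\le\rho^{r-1}$, then the triangle inequality and Lemma 1 give

$$\|\mathbf Y^r\|\le\langle\mathbf u^r,\mathbf w^r\rangle\le\rho\cdot\rho^{r-1}.$$

Finally, $\mathbf Y^D$ is the scalar $\langle\Phi_{\alpha\beta}(\mathbf y),\mathbf y\rangle$, and $\rho^D\le\varepsilon$. $\square$

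### Proof of Lemma 3

The coefficients in (5) are those of $\bigotimes_z(\cos\psi_z,\sin\psi_z)$. At most $4D/\theta^2$ angles are nonzero, so $\mathsf{rep}_\beta(\mathbf y)$ is a sparse nonnegative unit vector. Changing $\mathbf y$ moves this vector by at most the sum of the changes in the angles. That sum has at most $8D/\theta^2$ nonzero terms, and each angle is Lipschitz. Hence $\mathsf{rep}_\beta$ is Lipschitz.

Fix $(\mathbf y,\mathbf y')$, and group the inputs $\beta'$ in (6) according to $(\beta'_z)_{z\in H(\mathbf y)}$. By Lemma 2, the vector $\Phi_{\alpha\beta'}(\mathbf y)$ is the same throughout a group. Reports from different groups are orthogonal, because every set $Q$ in (5) contains $H(\mathbf y)$.

We count the groups that contribute to (6), as in the Johnson bound for list decoding. Each contains a report whose inner product with $\mathbf y'$ exceeds $\eta/2$. By Bessel's inequality, there are at most $4/\eta^2$ such groups. This number does not depend on $D$.

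Thus $\boldsymbol\chi$ is bounded entrywise by a sum of at most $4/\eta^2$ vectors $\Phi_{\alpha\beta'}(\mathbf y)$. By the second factor in (6), each has inner product at most $2\varepsilon$ with $\mathbf y$. So $\boldsymbol\chi$ is sparse and, since $\mathbf y\ge0$,

$$\langle\boldsymbol\chi,\mathbf y\rangle\le8\varepsilon/\eta^2<\eta.\tag{16}$$

Each entry of $\boldsymbol\chi$ is a maximum of functions with a common Lipschitz constant. Together with sparsity, this makes $\boldsymbol\chi$ Lipschitz. The vector normalized in (7) has norm at least $\max\{\|\boldsymbol\chi\|,1-\|\boldsymbol\chi\|\}\ge1/2$, so $\mathsf{ans}_\alpha$ is also Lipschitz.

Now suppose that $\langle\mathsf{rep}_\beta(\mathbf y),\mathbf y'\rangle\ge\eta$ and that $H(\mathbf y)$ contains no terminal vertex. Both scalar factors in (6) equal one at $\beta'=\beta$. Hence $\boldsymbol\chi\ge\Phi_{\alpha\beta}(\mathbf y)$ entrywise, and $\|\boldsymbol\chi\|\ge1$. Then $\mathsf{ans}_\alpha=\boldsymbol\chi/\|\boldsymbol\chi\|$, and (16) gives $\langle\mathsf{ans}_\alpha(\mathbf y,\mathbf y'),\mathbf y\rangle<\eta$. $\square$

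### Proof of Lemma 4

Fix $p$ and write $\mathbb S=\mathbb S_M(\mathcal T_p)$. Since there are at most $|\mathcal T_p|^M$ supports, $\mathbb S$ has a net of any constant mesh with $2^{O(k)}$ points.

*Choice of the vectors.* We first arrange that

$$\frac1N\sum_{i\in\mathcal N_p}\langle\mathbf f_i(\mathbf u),\mathbf f_i(\mathbf u')\rangle\le2\langle\mathbf u,\mathbf u'\rangle+\eta^2\qquad\text{for all }\mathbf u,\mathbf u'\in\mathbb S.\tag{17}$$

Let the $\mathbf g_i$ be independent standard Gaussian vectors, and put $r=\langle\mathbf u,\mathbf u'\rangle\in[0,1]$. Let $\widehat F_a(j)$ be the coefficients of $F_a$ in the orthonormal Hermite basis. Mehler's formula (O'Donnell 2014, Chapter 11) gives

$$\mathbb E\langle\mathbf f_i(\mathbf u),\mathbf f_i(\mathbf u')\rangle=\sum_a\sum_{j\ge1}\widehat F_a(j)^2r^j\le r\sum_a\operatorname{Var}F_a(Z)\le r\sum_a\mu_a\le2r.$$

Truncate every entry of $\mathbf g_i$ to $[-B,B]$. This changes the expectation by at most $4AM\Pr[|Z|>B]$, which is at most $\eta^2/3$ for a large constant $B$. After truncation, $F_{ia}$ is $\Lambda$-Lipschitz on $\mathbb S$, with $\Lambda=B\sqrt{2M}/\eta$.

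Both sides of (17) are now Lipschitz. It therefore suffices to prove (17), with $2\eta^2/3$ in place of $\eta^2$, on a net of small constant mesh. By Hoeffding's inequality, each pair of net points fails with probability $2^{-\Omega(N)}$. When $N/k$ is large, a union bound shows that suitable vectors exist.

*Proof of (10).* Let $\mathbf u$ have any finitely supported distribution on $\mathbb S$, with mean $\bar{\mathbf u}$. Use $\|x_i\|\le1$, and average (17) over two independent copies of $\mathbf u$. This gives

$$\mathbb E\Psi_x^p(\mathbf u)\le\Big(\frac1N\sum_i\|\mathbb E\mathbf f_i(\mathbf u)\|^2\Big)^{1/2}\le\big(2\|\bar{\mathbf u}\|^2+\eta^2\big)^{1/2}\le2\|\bar{\mathbf u}\|+\eta.$$

Since $\bar{\mathbf u}\ge0$, we have $\|\bar{\mathbf u}\|=\max_{\mathbf y\in\mathbb B(\mathcal T_p)}\langle\bar{\mathbf u},\mathbf y\rangle$. Apply the minimax theorem to $\mathbb B(\mathcal T_p)$ and the convex hull of the compact set $\{(\Psi^p_x(\mathbf u),\mathbf u):\mathbf u\in\mathbb S\}$. It yields a single $\mathbf y$ such that $\Psi^p_x(\mathbf u)-2\langle\mathbf u,\mathbf y\rangle\le\eta$ for all $\mathbf u\in\mathbb S$. The minimum in (9) is therefore at most $2\eta$, which implies (10).

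*Proof of (11).* Let $E_x$ be the objective in (9), and write $\mathbf y=\mathbf y^p(x)$ and $\mathbf y'=\mathbf y^p(x')$. Strong convexity gives

$$2\eta\|\mathbf y-\mathbf y'\|^2\le E_x(\mathbf y')-E_x(\mathbf y)+E_{x'}(\mathbf y)-E_{x'}(\mathbf y')\le2\max_{\mathbb S}|\Psi_x^p-\Psi_{x'}^p|.\qquad\square$$

### Proof of Lemma 5

By (11) and the Lipschitz continuity of (8), there is a constant $\xi\in(0,\eta]$, independent of $L$, with the following property. If

$$\max_{p,\mathbf u}|\Psi^p_x(\mathbf u)-\Psi^p_{x'}(\mathbf u)|\le\xi,\tag{18}$$

then $\Lambda\|\mathbf u^p(x)-\mathbf u^p(x')\|\le\eta$ for every $p$. Since $F_{ia}$ and $\Psi_x^p$ are $\Lambda$-Lipschitz, (18) implies

$$|F_{ia}(\mathbf u^p(x))-F_{ia}(\mathbf u^p(x'))|\le\eta,\qquad|\Delta_p(x)-\Delta_p(x')|\le2\eta.\tag{19}$$

Let $X$ have independent rows, and let $x'$ be a fixed profile that differs from $\mathbb EX$ in at most one row. For fixed $p$ and $\mathbf u$, Hoeffding's inequality gives

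$$\Pr\big[|\Psi^p_X(\mathbf u)-\Psi^p_{\mathbb EX}(\mathbf u)|>\xi/4\big]\le2e^{-N\xi^2/32}.$$

Take a union bound over the clusters and over nets of mesh $\xi/(4\Lambda)$. Passing to a net costs $\xi/2$, and changing one row costs at most $2/N\le\xi/4$. If $L$ is large enough, then (18) holds for $x=X$ with probability at least $1-2^{-b_1n}$.

(a) Let $x'$ have row $i$ equal to zero and all other rows equal to their means. Choose $a$ with $F_{ia}(\mathbf u^p(x'))=1$. If agent $i$ plays $a$, it passes whenever (19) holds.

(b) Take $x'=\mathbb EX$ in (19).

(c) The indicator that agent $i$ passes is at most

$$\sum_ax_{ia}F_{ia}(\mathbf u^p(x))+\eta\le\langle x_i,\mathbf f_i(\mathbf u^p(x))\rangle+\|x_i\|_1/A+2\eta.$$

Averaging over the cluster proves the claim.

(d) If $\Delta_p(x)\ge4\eta$, then (10) gives $\langle\mathbf u^p,\mathbf y^p\rangle\ge\eta$. By (2), $\langle\mathbf u^{pq},\mathbf y^{pq}\rangle\ge\eta$ for every $q\ne p$. If this holds for two clusters, Lemma 3 applied to their pair shows that $x$ is revealing. $\square$

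### Proof of Lemma 6

Let the lower bound in Fact 1 be $2^{3b_0k}$. We may assume that it holds with public coins. Indeed, the inputs have length $2^{O(k)}$, so by Newman's theorem removing public coins costs $O(k)$ bits, after constant-factor error reduction.

Call a two-party protocol *short* if it exchanges at most $2^{b_0k}$ bits and its transcript determines a list of at most $2^{b_0k}$ vertices. We claim that, for some distribution $\mathcal P$ on valid pairs, every short protocol lists a terminal vertex with probability at most $2^{-b_0k}$.

Otherwise, the minimax theorem gives a public-coin short protocol that succeeds with at least this probability on every valid pair. Let Bob send $\beta_z$ for each listed vertex, so that Alice can recognize a terminal vertex and read off an exit. Repeating $\lceil2^{b_0k+1}\rceil$ times finds an exit with probability at least $1-e^{-2}$, using $O(k2^{2b_0k})$ bits. This contradicts Fact 1 for large $k$.

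Draw the inputs of the $\binom K2$ pairs of clusters independently from $\mathcal P$. Fix $p<q$. Alice and Bob can simulate a protocol among the clusters as follows. They use their own input as $(\alpha^{pq},\beta^{pq})$ and draw all other inputs with public coins. Bob plays cluster $q$, and Alice plays the remaining clusters.

They list the vertices of $H(\mathbf y^{pq}(x))$ for every announced profile $x$. These sets have constant size and are computed without private data. Since $k=\Omega(n)$, the simulation is short when $b_2$ is small. A union bound over pairs bounds the probability of a revealing announcement by $\binom K22^{-b_0k}\le2^{-b_2n}$. $\square$

### Proof of Proposition 1

(a) Every finite discounted stochastic game has a stationary Nash equilibrium (Fink 1964). Take such an equilibrium for the payoffs $C_i$. Each agent is best responding, so $J_i\ge v$ by Definition 1.

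(b) Fix the other agents' policies, and let $\pi_i^*$ give safety at least $v$. Let $c_t\in[0,1]$ be the expectation of $C_i$ at time $t$ under $\pi_i^*$. Under uniform play, each history through time $t$ has at least $A^{-t-1}$ times its probability under $\pi_i^*$. Therefore

$$J_i\ge(1-\gamma)\sum_t\gamma^tA^{-t-1}c_t,\qquad(1-\gamma)\sum_t\gamma^tc_t\ge v.$$

Choose $t_0$ with $\gamma^{t_0+1}<v\le\gamma^{t_0}$. We have $\omega_t(v)=0$ for $t<t_0$ and $\omega_t(v)=1$ for $t>t_0$. Hence

$$(A^{-t-1}-A^{-t_0-1})(c_t-\omega_t(v))\ge0\quad\text{for all }t.$$

Summing with weights $(1-\gamma)\gamma^t$ gives $J_i\ge\kappa(v)$.

(c) Let all agents outside the designated cluster play uniformly. The cluster knows the resulting game among its members and plays a Nash equilibrium of that game. Its members are best responding, so each has safety at least $v$. Every other agent plays a best response with probability at least $1/A$, and so has safety at least $v/A$. $\square$

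### Proof of Theorem 1

Set $\eta=\min\{1/A,\delta/11\}$, and draw the inputs as in Lemma 6. Let $C_i(\boldsymbol a)$ indicate that agent $i$ passes at the pure profile $(\mathbf e_{a_1},\dots,\mathbf e_{a_n})$. Lemma 5(a) gives self-protection at level $1-2^{-b_1n}$. Each cluster can compute the functions $C_i$ of its members from its own inputs. A simulator call can therefore be replaced by $O(n)$ bits on the blackboard.

Suppose that the output $\pi$ gives two clusters average safety at least $1/A+\delta$. Let $X$ be a pure profile sampled from $\pi$. For each of these two clusters, Lemma 5(c) gives $\mathbb E\Delta_p(X)\ge9\eta$. By Lemma 5(b), for large $n$,

$$\Delta_p(\mathbb EX)\ge9\eta-2\eta-2\cdot2^{-b_1n}\ge6\eta.$$

Applying Lemma 5(b) again, both clusters have $\Delta_p(X)\ge4\eta$ with probability at least $1/2$. In that event $X$ is revealing, by Lemma 5(d).

Extend the protocol so that the clusters sample their actions and announce $X$. For $b=\min\{b_1,b_2/2\}$, the extended protocol writes $O(n2^{bn})\le2^{b_2n}$ bits. By Lemma 6, the event in (13) has probability at most $2\cdot2^{-b_2n}\le2^{-bn}$. $\square$

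### Proof of Theorem 2

Choose $\eta\in(0,1/A]$ such that $v'\triangleq v+\eta\le1$ and $\kappa(v)+17\eta\le c$. Let $K=\lceil1/\eta\rceil$, and draw the inputs as in Lemma 6.

*The instance.* A state is a pair $(S,t)$. Here $S$ is the set of surviving agents, and $t$ is a counter that stops at the first index with $\omega_t(v')=1$. The initial state is $([n],0)$.

Given a joint action, form the pure profile with $x_i=\mathbf e_{a_i}$ for $i\in S$ and $x_i=0$ otherwise. The agents that pass form the next surviving set. They receive $C_i=\omega_t(v')$, and all others receive zero. As before, a simulator call can be replaced by $O(n)$ bits.

*Self-protection.* Fix the other agents' stationary policies. In each state their actions are independent, so a surviving agent $i$ can use the action from Lemma 5(a). It then passes at all times $0,\dots,t$ with probability at least $1-(t+1)2^{-b_1n}$. For large $n$,

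$$J_i\ge v'-\frac{2^{-b_1n}}{1-\gamma}\ge v.$$

*The lower bound.* Fix $T$ with $\gamma^T\le\eta$. Consider a trajectory whose first $T$ profiles are not revealing, and let $\nu_t$ be the surviving fraction at time $t$.

By Lemma 5(d), at each of these steps all clusters but at most one have advantage below $4\eta$. The exceptional cluster contains a fraction $1/K\le\eta$ of the agents. Lemma 5(c) gives $\nu_{t+1}\le\nu_t/A+7\eta$, and so

$$\nu_{t+1}\le A^{-t-1}+14\eta\qquad\text{for }t<T.$$

The team-average discounted safety along this trajectory is therefore

$$(1-\gamma)\sum_t\gamma^t\omega_t(v')\,\nu_{t+1}\le\kappa(v')+14\eta+\gamma^T\le\kappa(v)+16\eta.$$

On every trajectory this quantity is at most one. Hence, if $n^{-1}\sum_iJ_i(\pi)\ge c$, a rollout of $\pi$ has a revealing profile among its first $T$ steps with probability at least $\eta$.

The clusters can generate and announce these steps with $O(nT)$ further bits. For $b=b_2/2$ and large $n$, Lemma 6 bounds the probability in (14) by $\eta^{-1}2^{-b_2n}\le2^{-bn}$. $\square$

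### Proof of Corollary 1

In the protocol of Proposition 1(c), the designated cluster has zero regret in any game. Every other player obtains at least a $1/A$ fraction of its best-response payoff, so its regret is at most $1-1/A$. This proves both upper bounds.

In the games of Theorem 1, every best-response payoff is at least $1-2^{-bn}$. Consider a protocol of cost at most $2^{bn}$. With probability at least $1-2^{-bn}$, it leaves at least $K-1$ clusters with average regret at least $1-1/A-\delta-2^{-bn}$. Regrets are nonnegative and $\delta>0$ is arbitrary, so both lower bounds follow. $\square$
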